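# Universal Monomial Matrix Group Equivariant Neural Functional Networks of Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural functional networks (NFNs) take the weights of another network as input and are built to respect neuron permutations, sign flips or rescalings. Existing designs are not universal on the whole weight space. We determine how large the hidden representations of a universal NFN must be. For input networks with $n$ neurons per hidden layer and any depth $L\ge5$, the optimal dimension per channel is $2^{\Theta(n)}$, with constants independent of $L$. Group averaging needs $2^{\Theta(nL\log n)}$. The upper bound rests on a new theorem on permutation groups, which lets equivariant layers store and refine an arbitrary coset inside a monomial representation of single-exponential dimension. The lower bound holds for arbitrary hidden representations and for any number of layers and channels. It applies to average-case sharpness, a standard generalization measure that a few noisy forward passes estimate. We also show that adding sign flips to permutations can raise the required dimension from $n^2$ to $2^{\Omega(n)}$, even when the data and the labels have both symmetries.

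## 1 Introduction

Neural functional networks predict properties of trained models, classify implicit neural representations and edit weights [19, 23]. The first designs were equivariant to permutations of hidden neurons. Tran et al. [22] enlarged this group to monomial matrices, which adds the sign flips of $\tanh$ and $\sin$ networks and the rescalings of ReLU networks. They observed that their linear layers have limited expressivity, since a weight in a middle layer is updated from its own value alone, and they called for equivariant nonlinear layers.

Several nonlinear designs are now available [13, 24, 25]. It has remained unclear what full expressivity costs. Even for permutations, the standard architectures are universal only on weights in general position [8]. For graph networks this question is usually posed in terms of tensor order [17]. We use a measure that does not presuppose tensors: the *width* of an NFN is the largest dimension of a group representation carried by one channel.

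Suppose that the input network has $L$ layers of $n$ neurons. Averaging over the group gives universality at width $2^{\Theta(nL\log n)}$ [20]. Passing an ordering of each layer on to the next removes the dependence on $L$, but still costs $2^{\Theta(n\log n)}$. We show that the correct order is $2^{\Theta(n)}$.

**Contribution.** We prove three results.

1. NFNs of width $2^{O(n)}$ approximate every continuous invariant or equivariant map, for permutations and for signed permutations. The bound is independent of $L$ and needs no general position assumption. One normalization layer extends the invariant case to ReLU rescalings.
2. No equivariant NFN of width $2^{cn}$ approximates the sharpness of five-layer ReLU or $\tanh$ networks, for some constant $c>0$. The upper bound is therefore optimal up to the constant in the exponent.
3. There is a collection of $\tanh$ networks, closed under signed permutations, on which a small permutation equivariant NFN predicts sharpness. Every NFN that is also equivariant to sign flips needs exponential width to do so.

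**Organization.** Section 2 reviews related work, and Section 3 defines the model. Section 4 shows how equivariant layers compute with cosets. Section 5 uses this to build universal NFNs. Section 6 states the lower bounds. The longer proofs are in the Appendix.

## 2 Related Work

**Expressivity of Neural Functionals.** Dayan, Eitan and Maron [8] show that permutation equivariant NFNs approximate every continuous functional of the represented function. For general invariant or equivariant targets, they prove universality when the biases in each hidden layer are distinct, and give a counterexample otherwise. They exclude the monomial groups of [13, 22].

**Universal Equivariant Networks.** The general constructions for finite groups use high-order tensors [17] or the regular representation [20]. Recent work converts unconstrained networks into permutation invariant ones at small cost, for targets within the Weisfeiler–Leman limit [26]. Our targets have no such restriction.

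**Symmetric Computation.** Exponential lower bounds for symmetric circuits [7] rest on the construction of Cai, Fürer and Immerman [5], and so do ours. Eickmeyer and Grohe [11] showed that randomness reveals the parity hidden in that construction. We let weight noise supply the randomness. To handle arbitrary representations we count the characters of an abelian subgroup, an idea used by Landsberg and Ressayre [14].

**Permutation Groups.** Our recursion over subsets follows Luks's algorithm for hypergraph isomorphism [16]. That algorithm stores cosets by generators, which depend on an ordering of the points. Finding an equivariant substitute is our main task. We use Seress's theorem [21], colorings along block systems as in [10], and a commutator argument going back to Jordan and Bochert [9]. Localizing a large alternating action is also the theme of Babai's unaffected stabilizer lemma [4].

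## 3 Weight Spaces and Neural Functionals of Bounded Width

### 3.1 Monomial Matrix Group Actions

A fully connected network $f(\cdot\,;U)$ has parameters $U=(W^{(i)},b^{(i)})_{i=1}^L$, where $W^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$, $b^{(i)}\in\mathbb R^{n_i}$ and $1\le n_i\le n$. These form the weight space $\mathcal U$. A tuple $g=(g_0,\dots,g_L)$ of monomial matrices acts by
$$(gW)^{(i)}=g_iW^{(i)}g_{i-1}^{-1},\qquad (gb)^{(i)}=g_ib^{(i)}.$$

Take $g_0$ and $g_L$ to be the identity. Letting the other $g_i$ be permutation matrices, signed permutation matrices or positive monomial matrices gives the groups $G_{\rm perm}$, $G_{\rm sign}$ and $G_{\rm ReLU}$. They preserve $f$ for every activation, for odd activations and for ReLU, respectively [22].

Unless stated otherwise, $G=G_0\times\dots\times G_L$, where each $G_i$ is **any** group of signed permutation matrices of size $n_i$.

### 3.2 The Width of a Neural Functional

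A *feature* is a $G$-equivariant map $\mathcal U\to V$ into a finite-dimensional real representation of $G$.

**Definition 3.1.** A *$G$-NFN of width $w$* is a finite sequence of features, each with $\dim V\le w$ and each of one of the following kinds.

- **Input.** A matrix $W^{(i)}$, a vector $b^{(i)}$, or a constant $G$-fixed vector.
- **Polynomial layer.** An equivariant polynomial map of degree at most two in earlier features.
- **Pointwise or pooling layer.** Let $X,Y$ be finite $G$-sets, and let $\mathcal N(y)\subseteq X$ satisfy $\mathcal N(gy)=g\mathcal N(y)$. Given earlier features $\psi^1,\dots,\psi^r$ in $\mathbb R^X$ and an arbitrary function $F$ on multisets, the new feature in $\mathbb R^Y$ is
$$\varphi_y=F\big(\{\!\{(\psi^1_x,\dots,\psi^r_x):x\in\mathcal N(y)\}\!\}\big).$$

An invariant NFN outputs a feature in the trivial representation. An equivariant NFN outputs one feature for each weight matrix and each bias vector.

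The numbers of layers and channels are unrestricted. Taking $\mathcal N(y)=\{y\}$ gives pointwise activations and channelwise MLPs. An odd activation on a signed permutation representation is covered by letting $X$ be the set of signed basis vectors. Thus linear layers, message passing, attention and the matrix products of [24] all fit the definition at width polynomial in $\dim\mathcal U$. The scale equivariant models of [13, 22, 24] are in particular $G_{\rm perm}$-NFNs.

**Remark 3.2.** We call a sequence of polynomial layers a *circuit*. We use two facts repeatedly. An equivariant multilinear map of bounded degree is a circuit, at the cost of raising the width to a constant power. A circuit can be run in parallel over a finite $G$-set $I$, by replacing each $V$ with $\mathbb R^I\otimes V$.

## 4 Cosets in Monomial Representations

Let $\Omega$ be a set of at most $4n$ points. In this section, circuits are equivariant under $\operatorname{Sym}(\Omega)$.

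### 4.1 The Hidden Representations

Consider the exterior algebra on generators $\theta_{p,a}$, for $p\in\Omega$ and integers $a\ge2$. Permutations act on the index $p$. The *weight* of a monomial is the sum of $\ln a$ over its factors.

**Definition 4.1.** The algebra $\mathcal A_s=\mathcal A_s(\Omega)$ is the quotient by the span of the monomials of weight greater than $sn$. The remaining monomials are declared orthonormal.

Permutations act on $\mathcal A_s$ by signed permutation matrices. Summing $e^{2(sn-\text{weight})}$ over all monomials gives
$$\dim\mathcal A_s\le e^{2sn}\prod_{a\ge2}(1+a^{-2})^{4n}\le e^{(2s+3)n}.$$

We need two smaller algebras. Let $\Lambda$ be the exterior algebra on generators $\theta_p$, and put $\theta_S=\sum_{p\in S}\theta_p$. Let $\mathcal Z$ have the orthonormal basis $(z_S)_{S\subseteq\Omega}$, with $z_Sz_T=z_{S\cup T}$ for disjoint $S,T$ and $z_Sz_T=0$ otherwise.

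Both embed in $\mathcal A_8$, by $\theta_p\mapsto\theta_{p,2}$ and $z_S\mapsto\prod_{p\in S}\theta_{p,2}\theta_{p,3}$. The representation $\mathcal A_s\otimes\mathcal A_s$ embeds isometrically in $\mathcal A_{6s}$: replace $a$ by $2a$ in one factor and by $2a+1$ in the other. So any fixed tensor product of these spaces embeds in $\mathcal A_s$ for some constant $s$.

### 4.2 A Structure Theorem for Permutation Groups

**Definition 4.2.** A permutation group has *wreath type* if it can be built from trivial groups by two operations: direct products on disjoint sets, and $K\mapsto K\wr\operatorname{Alt}(m)$ with $m\ge100$, acting on $m$ copies of the domain of $K$.

Every group of wreath type is perfect.

**Theorem 4.3.** *There is an absolute constant $s_0$ with the following property. Every $H\le\operatorname{Sym}(\Omega)$ has a subgroup $K$ of wreath type and a $K$-fixed vector $v\in\mathcal A_{s_0}$ such that the translates $hv$, for $h\in H/K$, are orthonormal.*

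The proof is in Appendix A. The signs in $\mathcal A_s$ matter here. For example, $\operatorname{Alt}(m)$ and $\operatorname{Sym}(m)$ have the same orbits on colorings with fewer than $m$ colors, whereas $\theta_1\cdots\theta_m$ tells them apart.

### 4.3 Computing with Cosets

**Definition 4.4.** Fix $H\le\operatorname{Sym}(\Omega)$ and a basis $v_1,\dots,v_r$ of the fixed space $\mathcal A_s^H$, with $v_1=1$. The *$s$-description* of a coset $gH$ is the list $(gv_1,\dots,gv_r)$. The $s$-description of the empty set is a list of zeros. We call the first entry the *flag*.

Each entry occupies its own channel. For every $H$-fixed vector $u$ in a representation that embeds in $\mathcal A_s$, a linear layer extracts $gu$ from the description.

**Proposition 4.5.** *There is an absolute constant $s_1$ with the following property. For every $s$ and every $H$, a circuit of width $2^{O_s(n)}$ maps the $s_1$-description of any coset of $H$, or of the empty set, to its $s$-description.*

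The proof is in Appendix B.1. The proposition allows us to impose any number of constraints in succession without increasing the width.

**Corollary 4.6.** *Fix $H$ and $Y^*\subseteq\Omega$. There is a circuit of width $2^{O(n)}$ whose inputs are $z_Y$ and the $s_1$-description of a coset $C$ of $H$, possibly empty, and whose output is the $s_1$-description of $\{g\in C:gY^*=Y\}$.*

*Proof.* Let $H'$ be the stabilizer of $Y^*$ in $H$. The required set is empty or a coset of $H'$. For $v\in\mathcal A_{s_1}^{H'}$, the vector
$$\sum_{h\in H/H'}z_{hY^*}\otimes hv\in\mathcal Z\otimes\mathcal A_{s_1}$$
is fixed by $H$. Proposition 4.5 computes its translate by $g$ when $C=gH$, and zero when $C$ is empty. Contracting with $z_Y$ gives $ghv$ if $ghY^*=Y$ for some $h\in H$, and zero otherwise. ∎

## 5 Universal Equivariant and Invariant NFNs

### 5.1 Separating Orbits

**Proposition 5.1.** *If $U^*,U'\in\mathcal U$ lie in different $G$-orbits, an invariant circuit of width $2^{O(n)}$ takes the value $1$ at $U^*$ and $0$ at $U'$.*

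*Proof.* We test whether an input $U\in GU^*\cup GU'$ lies in $GU^*$. Let $\Omega_i=\{\pm e_1,\dots,\pm e_{n_i}\}$, on which $G_i$ acts by permutations. For $p\in\Omega_i$ and $q\in\Omega_{i-1}$, define the color
$$c(p,q)=\big(p^\top W^{(i)}q,\ p^\top b^{(i)}\big).$$
Define $c^*$ in the same way from $U^*$. Then $gU^*=U$ if and only if $c(gp,gq)=c^*(p,q)$ for all such pairs.

Only finitely many colors occur, so polynomial interpolation computes their indicators. From the indicator of a set $Y$, a circuit computes
$$z_Y=\sum_k\frac{\mathbf 1[|Y|=k]}{k!}\Big(\sum_{q\in Y}z_{\{q\}}\Big)^k.$$

Let $C_i$ be the set of $g_i\in G_i$ that extend to a tuple $(g_0,\dots,g_i)$ matching all colors up to layer $i$. It is empty or a coset of a subgroup that depends only on $U^*$. We compute its $s_1$-description by induction on $i$. The description of $C_0=G_0$ is constant, and the flag of $C_L$ is the answer.

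For the induction step, put $\Omega=\Omega_{i-1}\sqcup\Omega_i$ and enumerate $\Omega_i$ as $p_1,p_2,\dots$. For $S\subseteq\Omega_i$ with $|S|=j$, let $D(S)$ be the set of $g\in C_{i-1}\times G_i$ such that
$$g\{p_1,\dots,p_j\}=S,\qquad c(gp_t,gq)=c^*(p_t,q)\quad(t\le j,\ q\in\Omega_{i-1}).$$
This set is empty or a coset of a group $H_j$ that depends only on $U^*$, $i$ and $j$. We compute its description for increasing $j$, in parallel over $S$.

The description of $D(\varnothing)=C_{i-1}\times G_i$ is available. Indeed, the fixed vectors of a product group are spanned by products of fixed vectors, and those of $G_i$ are constants.

For $j\ge1$, partition $D(S)$ according to $p=gp_j$. The piece indexed by $p$ is obtained from $D(S\setminus\{p\})$ by imposing
$$g\{p_j\}=\{p\},\qquad g\{q:c^*(p_j,q)=a\}=\{q:c(p,q)=a\}\quad\text{for every color }a.$$
Corollary 4.6 does this, in parallel over the pairs $(S,p)$.

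Each nonempty piece is a coset of a subgroup of $H_j$ and lies in $D(S)$. Its description therefore yields the description of $D(S)$ by a linear map. We sum over $p$ and divide by the number of nonempty pieces, returning zero if there are none. That number is the sum of the flags and lies in $\{0,\dots,2n\}$, so the division is polynomial interpolation.

Finally, $C_i$ is the projection of $D(\Omega_i)$ to $G_i$. Its description is read off from the subspace $\mathcal A_{s_1}(\Omega_i)\subseteq\mathcal A_{s_1}(\Omega)$.

Every step returns to $s_1$-descriptions, and the only indices retained are $S$ and $p$. Hence the width is $2^{O(n)}$, independently of $L$. ∎

### 5.2 Universality

**Theorem 5.2.** *There is an absolute constant $C$ such that the following holds for all $n$, $L$ and $G$. On every compact subset of $\mathcal U$, the $G$-NFNs of width $C^n$ uniformly approximate every continuous invariant function $\mathcal U\to\mathbb R$ and every continuous equivariant map $\mathcal U\to\mathcal U$.*

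*Polynomial layers alone suffice. So do affine equivariant layers together with any one continuous nonpolynomial pointwise activation.*

For ReLU networks we first remove the scales by path normalization [12]. Put $a^{(0)}=\mathbf 1$, $a^{(L)}=\mathbf 1$ and $a^{(i)}=|W^{(i)}|a^{(i-1)}+|b^{(i)}|$ for $0<i<L$. Define $\widetilde U$ by
$$\widetilde W^{(i)}_{jk}=W^{(i)}_{jk}\,a^{(i-1)}_k/a^{(i)}_j,\qquad \widetilde b^{(i)}_j=b^{(i)}_j/a^{(i)}_j,$$
with the value zero when $a^{(i)}_j=0$.

**Corollary 5.3.** *The functions $U\mapsto\Phi(\widetilde U)$, where $\Phi$ is an invariant $G_{\rm perm}$-NFN of width $C^n$, are $G_{\rm ReLU}$-invariant. They approximate every continuous $G_{\rm ReLU}$-invariant function uniformly on compact sets.*

Both results are proved in Appendix B.2.

## 6 Lower Bounds for Predicting Sharpness

Predicting generalization is a standard task for NFNs, and sharpness is a widely studied predictor of it. Take the training example with input $1$ and label $0$, and the loss $\ell(y)=\min(y^2,1)$. The *average-case adaptive sharpness* [2] is
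$$\operatorname{Sh}_\rho(U)=\mathbb E\,\ell\big(f(1;U\odot(1+\rho\xi))\big)-\ell\big(f(1;U)\big),$$
where $\xi$ has independent standard Gaussian entries.

This function is continuous. It is invariant under $G_{\rm ReLU}$ for ReLU networks and under $G_{\rm sign}$ for $\tanh$ networks, because these groups only permute the noise factors. It can be estimated to accuracy $\varepsilon$ by $O(\varepsilon^{-2})$ noisy forward passes.

In the next two theorems the layer sizes are $(1,n,n,n,n,1)$, the integer $n$ is large, and $\rho=n^{-\kappa}$. The constants $c,\kappa>0$ are absolute.

**Theorem 6.1.** *For each of the activations ReLU and $\tanh$, there are networks $U_{\rm flat}$ and $U_{\rm sharp}$, with entries bounded by $n^{O(1)}$ and loss $o(1)$, such that*
$$\operatorname{Sh}_\rho(U_{\rm flat})=o(1),\qquad \operatorname{Sh}_\rho(U_{\rm sharp})=1-o(1).\tag{1}$$
*Every invariant $G_{\rm perm}$-NFN of width at most $2^{cn}$ takes the same value on both.*

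The next theorem isolates the cost of sign flips.

**Theorem 6.2.** *There are $\tanh$ networks satisfying (1) for which the set $\mathcal D=G_{\rm sign}U_{\rm flat}\cup G_{\rm sign}U_{\rm sharp}$ has the following properties.*

1. *A permutation equivariant NFN as in [23], with $O(1)$ layers and channels and an MLP head of $O(n)$ units, predicts $\operatorname{Sh}_\rho$ on $\mathcal D$ with error $o(1)$. Its width is $n^2$.*
2. *Every invariant $G_{\rm sign}$-NFN of width at most $2^{cn}$ is constant on $\mathcal D$.*

**Corollary 6.3.** *Let $L\ge5$, and let every hidden layer have $n$ neurons. For each of $G_{\rm perm}$, $G_{\rm sign}$ and $G_{\rm ReLU}$, the least width at which invariant NFNs are universal is $2^{\Theta(n)}$, with constants independent of $L$.*

For $G_{\rm ReLU}$, the competing models are all $G_{\rm perm}$-NFNs with $G_{\rm ReLU}$-invariant output. The proofs are in Appendix C.

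## 7 Conclusion

Universal NFNs need single-exponential width in the number of neurons per layer, and such width suffices at every depth. No layer covered by Definition 3.1 can therefore remove the expressivity limitation of [22] at polynomial width.

The results have limits. The upper bound does not control the numbers of layers and channels, and it uses the classification of finite simple groups through [21]. For rescalings we treat only invariant targets. The lower bounds concern deterministic NFNs, and random features are known to evade such bounds [1]. The hard networks also contain identical neurons, which is consistent with universality in general position [8].

---

## A Proof of the Structure Theorem

We use two published facts.

- **Seress's theorem** [21]. A primitive group of degree $m>32$ that does not contain $\operatorname{Alt}(m)$ has a subset with trivial setwise stabilizer.
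- **Scott's lemma** (see [9]). A subdirect product of finitely many nonabelian finite simple groups is a direct product of diagonal subgroups, over a partition of the factors.

A *tree* on $\Omega$ is a family of nonempty subsets that contains $\Omega$ and all singletons, and whose members are pairwise nested or disjoint. Its *nodes* are the members with at least two points. The *children* of a node are the maximal members properly contained in it.

Let $J$ preserve a tree. Write $J_x$ and $J_{(x)}$ for the setwise and pointwise stabilizers of $x$. A node $x$ is *rigid* if $J_x$ fixes each of its children, and *free* otherwise. A subgroup $M\le J$ is *giant at $x$* if $M_x$ induces every even permutation of the children of $x$.

We call $J$ *reduced* if every free node $x$ satisfies the following conditions.

- **(R1)** $J$ is giant at $x$, and $x$ has $m$ children of a common size $d$, with $m\ge100d^2$.
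- **(R2)** For each child $c$ of $x$, the group $J_{(c)}$ is giant at every free node contained in another child of $x$.

### A.1 Reduction by a Small Set of Marks

A *mark* is a triple $(p,a,b)$ with $p\in\Omega$ and integers $a\ge2$, $b\ge1$. Its *tag* is $a$ and its *cost* is $\ln(ab)$. Permutations act on the entry $p$.

**Lemma A.1.** *For every $H\le\operatorname{Sym}(\Omega)$ there is a set $\mathcal M$ of marks, of total cost $O(n)$, whose stabilizer in $H$ is reduced for some tree.*

*Proof.* Start with $J=H$ and the tree consisting of $\Omega$ and the singletons. Repeatedly use the first rule below that applies to some free node $x$. Apply it at once to every node in the $J$-orbit of $x$. Here $m$ is the number of children of $x$, and in Rules 2 and 3 they have a common size $d$.

1. Suppose that $J_x$ is not primitive on the children. Partition them into orbits if the action is intransitive, and into a nontrivial block system otherwise. Add the unions of the classes, and their $J$-translates, to the tree.
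2. Suppose that the action is primitive and (R1) fails. Color the children with at most $100d^2$ colors so that only the identity of the induced group preserves the coloring. This is trivial if $m<100d^2$, and follows from Seress's theorem otherwise. At one point $p$ of each child, place the mark $(p,2d,b)$, where $b$ is the color of that child.
3. Suppose that (R1) holds at all free nodes and (R2) fails for a child $c$ of $x$. Number the points of $c$ as $p_1,\dots,p_d$, and place the marks $(p_b,2|x|+1,b)$.

After Rule 2 or 3, replace $J$ by the stabilizer in $J$ of the set of new marks.

*Termination.* A rigid node stays rigid and keeps its children. So the quantity
$$\Pi=\#\text{nodes}+\#\text{rigid nodes}\le2|\Omega|$$
never decreases. Rule 1 adds a node, and Rule 2 makes $x$ rigid.

Consider Rule 3 at $x$. The group $J_c$ normalizes $J_{(c)}$ and is transitive on the other $m-1$ children. Each of these therefore contains a free node $y$ at which $J_{(c)}$ is not giant. In the new group, the stabilizer of $y$ fixes $x$ and hence lies in the old $J_{(c)}$. Before (R1) holds everywhere again, each such $y$ must become rigid or acquire a new child. Thus $\Pi$ grows by at least $m-1$ for each treated node before Rule 3 is used again or the process stops. The process therefore stops, and the final group is reduced.

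*Cost.* Rule 3 costs $O(d\ln m)=O(m)$ per node. By the preceding paragraph, its total cost is $O(n)$.

For Rule 2, charge $\ln(200d^3)/d$ to each point of $x$. A treated node that properly contains another contains it within one child. So $d$ at least doubles along the treated nodes containing a given point, and each point is charged $O(1)$ in total.

*The stabilizer.* We claim that different steps using the same tag treat disjoint sets. For even tags, properly nested treated nodes have different values of $d$, and a node treated once is rigid. For odd tags, nodes of equal size that meet are equal. After Rule 3, the stabilizer of $x$ always fixes a child, so Rule 3 is never applied to $x$ again. This proves the claim.

Let $h\in H$ preserve the set $\mathcal M$ of all marks, and suppose that $h$ belongs to the current group before some step. Then $h$ preserves the union of the nodes treated in that step. By the claim, the marks in this union with the tag of the step are exactly the new marks. So $h$ belongs to the next group. By induction, the stabilizer of $\mathcal M$ is the final group. ∎

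### A.2 Reduced Groups

**Lemma A.2.** *Suppose that $J$ satisfies (R1) at every free node. If $M\trianglelefteq J$ is giant at every free node, then $J/M$ is solvable.*

*Proof.* Let $N_t\trianglelefteq J$ be the subgroup fixing every member of the tree at depth at most $t$. The group $P=N_t/N_{t+1}$ acts faithfully on the children of the nodes at depth $t$. At each such node $y$, its image is normal in the image of $J_y$. It is therefore trivial or contains the alternating group.

By Scott's lemma, $[P,P]$ is a direct product of diagonal alternating groups. Let $P_0$ be the image of $N_t\cap M$ in $P$. Wherever $P$ acts nontrivially, the subgroup $[N_t,M_y]\le N_t\cap M$ induces the alternating group. Hence $[P_0,P_0]$ is a normal subgroup of $[P,P]$ that projects nontrivially to every simple factor, and the two groups are equal. It follows that every quotient $N_tM/N_{t+1}M$ is abelian. ∎

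An *orientation* $\omega$ assigns to each free node an ordering of its children, up to even permutations.

**Lemma A.3.** *If $J$ is reduced, the stabilizer $J_\omega$ of some orientation has wreath type.*

*Proof.* We use induction on $|\Omega|$. If no node is free, then $J$ is trivial. Otherwise let $m$ be the largest number of children of a free node. By (R1), a free node with $m$ children has no free proper ancestor. Such nodes are therefore fixed by $J$ and pairwise disjoint.

Choose one of them, $x$. Let $X$ consist of those whose children form a $J$-set isomorphic to that of $x$. Taking unions of corresponding children gives blocks $B_1,\dots,B_m$ that are permuted by $J$. Put $\Delta=\bigcup_jB_j$ and $O=\Omega\setminus\Delta$. Every free node lies in $\Delta$ or in $O$.

**Step 1: $J_{(O)}$ is giant at $x$.** Process the $J$-orbits of free nodes in $O$ by increasing depth. Let $N\trianglelefteq J$ be the subgroup fixing all children of the nodes processed so far, and assume that $N$ is giant at $x$. It fixes each node of the next orbit $Y$. Let $N_1\trianglelefteq J$ be its kernel on their children.

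Suppose that $N_1$ is not giant at $x$. By normality it acts trivially on the children of $x$. Then $\operatorname{Alt}(m)$ is a composition factor of $N/N_1$, which embeds in a power of $\operatorname{Sym}(m')$, where $m'\le m$ is the number of children of a node in $Y$. This forces $m'=m$, so $Y=\{y\}$.

The group $[N,N]$ induces $\operatorname{Alt}(m)$ at both $x$ and $y$. One kernel contains the other, so the kernels agree. Since $m>6$, there is a unique $[N,N]$-equivariant bijection between the two sets of children. Uniqueness and normality make it $J$-equivariant. Thus $y\in X$, a contradiction.

So $N_1$ is giant at $x$. When all orbits have been processed, the remaining group is $J_{(O)}$.

**Step 2: the blocks can be permuted as identical copies.** Let $d$ be the largest size of a child of a node in $X$. Choose a prime $r$ with $2d<r\le4d$. Then $m\ge2r+2$.

By Step 1, every $r$-cycle on the blocks is induced by an element of $J_{(O)}$ whose order is a power of $r$. An element of such order that fixes a block setwise fixes it pointwise, because its orbits there have size at most $d<r$. Our lift therefore has order $r$ and fixes all other blocks pointwise.

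Take two such lifts whose cycles share exactly one block. Each nontrivial orbit of the group they generate consists of two $r$-cycles sharing one point, and their commutator acts there as a 3-cycle. After renumbering, we obtain an element $t$ of order three that maps $B_1\to B_2\to B_3$ and fixes every point outside these blocks.

For $j>3$, conjugate $t$ by a lift that fixes $B_1\cup B_2$ pointwise and sends $B_3$ to $B_j$. All these conjugates agree with $t$ on $B_1$. They identify $B_j$ with $B_1\times\{j\}$ for every $j$. Together with $t$ they generate a group $Q\cong\operatorname{Alt}(m)$ that acts only on the second coordinate.

**Step 3: elements supported on one block.** Let $R$ be the group induced by $J_{B_1}$ on $B_1$. Let $D\trianglelefteq R$ consist of the elements of $J$ supported on $B_1$. We show that $D$ is giant at each free node $y\subseteq B_1$.

Let $c$ be the child of a node in $X$ that contains $y$. By (R2), any even permutation of the children of $ty$ is induced by some $g\in J_{(c)}$. This $g$ fixes $B_1$ and $B_2$ setwise. After multiplying by an element of $Q$ that fixes them pointwise, we may assume that $gB_3=B_3$.

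The element $t^{-1}gtg^{-1}$ is supported on $B_1\cup B_2\cup B_3$ and preserves each of these blocks. On $c$ it agrees with $t^{-1}gt$. Such elements therefore induce all even permutations at $y$.

Conjugating by $(2\,4)(3\,5)\in Q$ gives elements with the same action on $B_1$ that are supported on $B_1\cup B_4\cup B_5$. Commutators of elements of the two kinds are supported on $B_1$. Since the alternating group at $y$ is perfect, $D$ is giant at $y$.

**Step 4: induction.** Let $J^\Delta$ and $J^O$ be the groups induced on $\Delta$ and $O$. On each of $B_1$, $\Delta$ and $O$, take the tree consisting of that set and the members contained in it. Omit $O$ if it is empty. A newly added root is rigid, so $R$, $J^\Delta$ and $J^O$ are reduced.

By Lemma A.2, $R/D$ is solvable. The group $J_{(O)}$ contains $D\wr\operatorname{Alt}(m)$, so it is giant at every free node in $\Delta$. By Lemma A.2 and Goursat's lemma,
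$$J^O/J_{(\Delta)}\cong J^\Delta/J_{(O)}$$
is also solvable.

By induction, choose orientations on $B_1$ and $O$ whose stabilizers $K_1\le R$ and $K_2\le J^O$ have wreath type. These groups are perfect, so $K_1\le D$ and $K_2\le J_{(\Delta)}$. Copy the orientation of $B_1$ to the other blocks using $Q$, and orient the nodes in $X$ arbitrarily. The resulting orientation $\omega$ satisfies
$$J_\omega\supseteq\big(K_1\wr\operatorname{Alt}(m)\big)\times K_2.$$

Conversely, an element of $J_\omega$ permutes the blocks evenly. After multiplication by an element of $Q$, it preserves every block. It then acts through $K_1$ on each block and through $K_2$ on $O$. Equality follows. ∎

### A.3 Proof of Theorem 4.3

Take $\mathcal M$ and its stabilizer $J$ from Lemma A.1, and take $K=J_\omega$ from Lemma A.3. Encode a pair $(a,b)$ injectively by $k=(a+b)^2+a$, and put
$$e_{\mathcal M}=\prod_{(p,a,b)\in\mathcal M}\theta_{p,2k}\,\theta_{p,2k+1}.$$
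This monomial has weight $O(n)$. It is fixed by $J$ and orthogonal to $he_{\mathcal M}$ for $h\in H\setminus J$.

Let $x$ be a free node whose children $c_1,\dots,c_m$ have size $d$ and are ordered according to $\omega$. Form the ordered product
$$\prod_{j=1}^m\Big(\sum_{p\in c_j}\theta_{p,2d}\Big).$$
If $m$ is odd, multiply on the right by $\sum_{p\in x}\theta_{p,2d+1}$. Normalize the result to a unit vector $\omega_x$. It has even degree and changes sign when the orientation at $x$ is reversed.

The value of $d$ at least doubles along nested free nodes. Hence different nodes use disjoint sets of generators. By the charging argument of Lemma A.1, every monomial of
$$u_\omega=\prod_{x\text{ free}}(1+\omega_x)$$
has weight $O(n)$. For $h\in J$ we have $hu_\omega=u_{h\omega}$. For $\omega'\ne\omega$,
$$\langle u_\omega,u_{\omega'}\rangle=\prod_x\big(1+\langle\omega_x,\omega'_x\rangle\big)=0.$$

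So $v=e_{\mathcal M}\otimes u_\omega/\|u_\omega\|$ is fixed by $K$ and orthogonal to $hv$ for all $h\in H\setminus K$. By Section 4.1, it embeds in $\mathcal A_{s_0}$ for an absolute constant $s_0$. ∎

## B Construction of the Equivariant Layers

### B.1 Proof of Proposition 4.5

**Groups of wreath type.** Let $K$ have wreath type. Unfolding its construction gives a family of *parts*. The set $\Omega$ is a part. Each part $P$ is a disjoint union of points fixed by $K_P$ and of families of blocks $B_1,\dots,B_m$, and each block is again a part. The group induced on $P$ is the direct product of one wreath product for each family.

For a $K_P$-fixed vector $u$, define the $K$-fixed vector
$$[P,u]=\sum_{h\in K/K_P}z_{hP}\otimes hu.$$
The *basic vectors* are
$$[P,1],\qquad[P,\theta_p],\qquad\Big[P,\sum_iz_{B_i}\Big],\qquad[P,\theta_{B_1}\cdots\theta_{B_m}],$$
for all parts $P$, their fixed points $p$ and their families. They lie in $\mathcal Z\otimes\Lambda$ or in $\mathcal Z\otimes\mathcal Z$.

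We claim that a circuit of width $2^{O_s(n)}$, given the translates of the basic vectors by $g$, computes $g[P,u]$ for every part $P$ and every $K_P$-fixed $u\in\mathcal A_s(P)$. We use induction on $|P|$.

Averaging a monomial over $K_P$ shows that such $u$ are spanned by products with two kinds of factors. The first kind is a generator $\theta_{p,a}$ at a fixed point. The second, one for each family, is a sum
$$\sum_{\pi\in\operatorname{Alt}(m)}u_1^{(\pi(1))}\cdots u_m^{(\pi(m))}.\tag{2}$$
Here $u_j\in\mathcal A_s(B_1)$ is fixed by $K_{B_1}$, and $u_j^{(i)}$ is its copy on $B_i$.

Work in parallel over $S\subseteq\Omega$, reading the coefficient of $z_S$ in the translated basic vectors of $P$. Suppose first that $S=ghP$ with $h\in K$. We read $gh\theta_p$, and a linear map gives $gh\theta_{p,a}$.

For a family, we read $gh\sum_iz_{B_i}$. Use it to select the coefficients of $g[B_1,u_j]$ indexed by the sets $ghB_i$. This yields
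$$y_j=gh\sum_iz_{B_i}\otimes u_j^{(i)},\qquad y'_j=gh\sum_i\theta_{B_i}\otimes u_j^{(i)},$$
where $y'_j$ is the image of $y_j$ under $z_T\mapsto\theta_T$.

Multiply in the ordinary tensor product algebras $\mathcal Z\otimes\mathcal A_s$ and $\Lambda\otimes\mathcal A_s$. Terms with a repeated block vanish.

- Applying $z_T\mapsto1$ to $y_1\cdots y_m$ gives the translate by $gh$ of the sum (2) extended over $\operatorname{Sym}(m)$.
- Contracting $y'_1\cdots y'_m$ with $|B_1|^{-m}gh(\theta_{B_1}\cdots\theta_{B_m})$ gives the same sum with coefficients $\operatorname{sgn}\pi$.

The mean of the two is the translate of (2). Products and linear combinations now give $ghu$. Multiplying by the coefficient of $z_S$ in $g[P,1]$ sets the result to zero for all other $S$, so we obtain $g[P,u]$.

Only a bounded number of tensor factors is in use at any time, and each result is stored in $\mathcal Z\otimes\mathcal A_s$. This proves the claim. For $P=\Omega$, the circuit computes $gu$ for every $u\in\mathcal A_s^K$.

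**Arbitrary groups.** Take $K\le H$ and $v$ from Theorem 4.3. Let $h_\alpha$ represent the cosets in $H/K$, and put $v_\alpha=h_\alpha v$. The vectors
$$\eta=\sum_\alpha v_\alpha,\qquad \mu=\sum_\alpha v_\alpha^{\otimes3},\qquad \sum_\alpha v_\alpha\otimes h_\alpha b\quad(b\text{ basic})$$
are fixed by $H$. They lie in representations that embed in $\mathcal A_{s_1}$ for an absolute constant $s_1$. The $s_1$-description of $gH$ thus gives their translates by $g$.

We now run the circuit for $K$ on all the cosets $gh_\alpha K$ simultaneously. Represent a family of values $(y_\alpha)$ by $\sum_\alpha gv_\alpha\otimes y_\alpha$. The inputs already have this form. Linear maps act on the second factor, and a constant $y$ is represented by $g\eta\otimes y$.

For products we use $\mu$, the standard encoding of an orthonormal set by a 3-tensor [6]. Contracting $g\mu$ with two represented families gives
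$$\sum_\alpha gv_\alpha\otimes y_\alpha\otimes y'_\alpha.$$
So every polynomial layer can be simulated at width $2^{O_s(n)}$.

For $u\in\mathcal A_s^H\subseteq\mathcal A_s^K$, every run outputs $gh_\alpha u=gu$. Contracting with $g\eta/[H:K]$ recovers $gu$. Finally, we multiply by the flag to handle the empty set. ∎

### B.2 Proofs of Theorem 5.2 and Corollary 5.3

**Invariant targets.** Functions computed by invariant circuits of a given width form an algebra that contains the constants. By Proposition 5.1, at width $2^{O(n)}$ this algebra separates orbits. For a compact set $\mathcal K$, apply the Stone–Weierstrass theorem on $(G\mathcal K)/G$.

**Equivariant targets.** We use a standard partition of unity argument (compare [3]). Fix $U^*$, a signed coordinate vector $e^*$ of $\mathcal U$, and $t>2\|U^*\|_\infty$. Comparing the largest coordinates shows that, for $e\in Ge^*$,
$$U^*+te\in G(U^*+te^*)\iff e\in G_{U^*}e^*.$$

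Choose an invariant circuit $\varphi$ that equals $1$ on the orbit of $U^*+te^*$ and $0$ on the other orbits among the points $U^*+te$. The map
$$U\longmapsto\sum_{e\in Ge^*}\varphi(U+te)\,e$$
is equivariant. It has width $2^{O(n)}$ because $|Ge^*|\le2n^2$. Its value at $U^*$ is the sum of the orbit $G_{U^*}e^*$, and these sums span the fixed space of $G_{U^*}$.

For a continuous equivariant target $F$, the value $F(U^*)$ lies in that fixed space. So some circuit agrees with $F$ on $GU^*$, and is close to $F$ on an invariant neighborhood. Combine finitely many such circuits by an invariant partition of unity. Then approximate the partition by invariant circuits.

**Affine layers and activations.** All representations used above are signed permutation representations. Let two features have signed bases $X$ and $Y$. A linear layer places their coordinates in two channels on $X\times Y$. A shared pointwise MLP approximates the product of these channels [15], and hence the tensor product of the features. Every polynomial layer is an affine equivariant function of earlier features and such tensor products. The width grows from $w$ to at most $4w^2$, and on compact sets the errors can be made arbitrarily small. This proves Theorem 5.2. ∎

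**Rescalings.** The map $U\mapsto\widetilde U$ is invariant under positive rescalings and equivariant under permutations. It is bounded on compact sets, since its hidden-layer entries lie in $[-1,1]$ and its last layer depends continuously on $U$.

Rescale hidden neuron $j$ of layer $i$ by $1/a^{(i)}_j$ if $a^{(i)}_j>0$, and by $t^{L-i}$ otherwise. A neuron with $a^{(i)}_j=0$ has zero bias, and receives nonzero weights only from neurons with $a^{(i-1)}_k=0$. The rescaled network therefore tends to $\widetilde U$ as $t\to\infty$.

Hence $F(U)=F(\widetilde U)$ for every continuous $G_{\rm ReLU}$-invariant $F$. Corollary 5.3 now follows from Theorem 5.2 for $G_{\rm perm}$. ∎

## C Proofs of the Lower Bounds

### C.1 The Networks

Let $m=2\lfloor n/64\rfloor$. By [18], there is a bipartite multigraph $\Gamma$ on $m$ vertices that is a union of three perfect matchings and has edge expansion at least an absolute constant $\lambda>0$. This means that at least $\lambda|A|$ edges leave every vertex set $A$ with $|A|\le m/2$. Let $E(v)$ be the set of three edges at $v$.

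Define the gate
$$\gamma(t)=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)\qquad\text{or}\qquad\gamma(t)=\tfrac12\big(1+\tanh(n(2t-1))\big),$$
according to the activation. It uses at most two neurons, with the affine constants absorbed in the next layer. Up to an error $e^{-2n}$, it equals $0$ for $t\le0$ and $1$ for $t\ge1$.

For an assignment $\beta$ of bits to the vertices, we define a network $U_\beta$. Its first layer has a neuron $(e,s)$ for each edge $e$ and each $s\in\mathbb F_2$. This neuron has weight $1/(\rho n)$, bias $1-1/(\rho n)$ and output $h_{e,s}$. The remaining layers are
$$\begin{aligned}
y_{e,s}&=\gamma\big(n^3(h_{e,s}-h_{e,s+1})\big),\\
y_{v,a}&=\gamma\Big(\sum_{e\in E(v)}y_{e,a_e}-2\Big)&&(a\in\mathbb F_2^{E(v)}),\\
y_j&=\gamma\Big(\sum_{(v,a):\ \sum_ea_e\ne\beta_v}y_{v,a}-j+1\Big)&&(1\le j\le m),\\
f&=\sum_j(-1)^{j+1}y_j .
\end{aligned}$$
At most $16m\le n/2$ neurons of each layer are used. All other parameters are zero.

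For Theorem 6.2 we use a *signed variant*. It replaces the two second-layer neurons of $e$ by the single neuron $u_e=\tanh(n^4(h_{e,0}-h_{e,1}))$, and sets $y_{e,s}=(1+(-1)^su_e)/2$.

**Lemma C.1.** *If $\kappa$ is a large enough constant, then $f(1;U_\beta)=o(1)$ and $\operatorname{Sh}_\rho(U_\beta)=(\sum_v\beta_v\bmod2)+o(1)$.*

*Proof.* Without noise, $h_{e,0}=h_{e,1}$. All third-layer gates are then off, and the output is $o(1)$.

With noise, a first-layer preactivation equals $1+\xi/n+(\rho-1/n)\xi'$. With probability $1-o(1)$, all noise variables have absolute value at most $n/4$. The preactivations then lie in $[1/2,3/2]$, where both activations have derivative at least $1/6$.

The difference of the two preactivations at $e$ is Gaussian with standard deviation at least $1/n$. By a union bound, with probability $1-o(1)$ we have $|h_{e,0}-h_{e,1}|\ge n^{-3}$ for all $e$.

Suppose for the moment that the gates are exact and the later layers have no noise. The second layer then selects one bit $\alpha_e$ for each edge. The output is the parity of the number of vertices with $\sum_{e\in E(v)}\alpha_e\ne\beta_v$. Each edge has two ends, so this parity is $\sum_v\beta_v$.

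The parameters of layers 2 to 5 are bounded by $n^{O(1)}$, independently of $\rho$. Gate errors and noise in these layers therefore change the output by at most $(e^{-2n}+\rho)n^{O(1)}$. This is $o(1)$ for large $\kappa$. ∎

Let $U_0$ correspond to $\beta=0$, and let $U_v$ correspond to the indicator of a vertex $v$. We take $U_{\rm flat}=U_0$ and $U_{\rm sharp}=U_v$ for any $v$.

For an edge $e$, let $\tau'_e$ exchange $(e,0)$ and $(e,1)$ in the first two layers, and toggle $a_e$ in the third layer at both ends of $e$. In the signed variant, its action on the second layer is the sign flip of $u_e$. Let $\tau''_e$ act in the same way on an unused copy of these layers, and put $\tau_e=\tau'_e\tau''_e$.

The $\tau_e$ are commuting involutions and generate a group $T$. They lie in $G=G_{\rm perm}$, or in $G=G_{\rm sign}$ for the signed variant. Applying $\tau_e$ to $U_\beta$ toggles $\beta$ at both ends of $e$. In particular,
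$$\text{the product of the }\tau_e\text{ along a path from }u\text{ to }v\text{ maps }U_u\text{ to }U_v.\tag{3}$$

### C.2 Narrow NFNs Do Not Distinguish the Networks

Identify a character of $T$ with the set $S$ of edges $e$ for which it sends $\tau_e$ to $-1$. Put $k_0=\lfloor\lambda m/13\rfloor$ and $k=3k_0$.

**Lemma C.2.** *Let $w<\binom m{k_0}$.*

1. *Every character $S$ of $T$ that occurs in a $G$-representation of dimension at most $w$ has $|S|\le k$.*
2. *For a point $x$ of a $G$-set $X$ of size at most $w$, the set $E_x=\{e:\tau_ex\ne x\}$ has at most $2k$ elements.*

*Proof.* Fix one of the three matchings. The $m$ involutions $\tau'_e,\tau''_e$ belonging to its edges have disjoint supports and the same form. Conjugation by $G_{\rm perm}$ therefore permutes them arbitrarily.

If a joint eigenvalue pattern with $j$ minus signs occurs, then all $\binom mj$ such patterns occur. So $\min(j,m-j)<k_0$, and $\tau'_e\tau''_e$ has eigenvalue $-1$ for fewer than $k_0$ edges of the matching. Summing over the three matchings proves the first claim.

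Every character of $T/T_x$ occurs in $\mathbb R^X$. A uniformly random one contains each edge of $E_x$ with probability $1/2$. Hence $|E_x|/2\le k$. ∎

If $|S|\le2k$, then $\Gamma-S$ has a unique component $\Gamma_S$ with more than $m/2$ vertices. Otherwise expansion would give $2|S|\ge\lambda m>4k$.

Every function $\varphi$ on $\mathcal U$ decomposes under $T$ as $\sum_S\varphi_S$. Here $\varphi_S$ is a linear combination of $T$-translates of $\varphi$. It changes sign under $\tau_e$ for $e\in S$ and is invariant under the other $\tau_e$. By (3), $\varphi_S(U_v)$ is the same for all $v\in\Gamma_S$. Call $\varphi$ *blind* if
$$\varphi_S(U_0)=\varphi_S(U_v)\qquad\text{whenever }|S|\le k\text{ and }v\in\Gamma_S.$$
Blind functions form a vector space. For each $S$ it suffices to check one vertex of $\Gamma_S$.

**Lemma C.3.** *In a $G$-NFN of width less than $\binom m{k_0}$, every linear functional of every feature is blind.*

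*Proof.* By Lemma C.2, these functionals have no components with $|S|>k$. We use induction along the NFN.

*Inputs.* Constants are blind. The networks $U_0$ and $U_v$ differ only in the weights leaving the third-layer neurons of $v$, and $T$ preserves this set of coordinates. So we need only consider such a coordinate $\varphi$. Its components satisfy $S\subseteq E(v)$.

If $v\in\Gamma_S$, there is an edge $e\in E(v)\setminus S$. The networks $\tau_eU_0$ and $U_v$ agree on the coordinates in question. Hence $\varphi_S(U_v)=\varphi_S(\tau_eU_0)=\varphi_S(U_0)$.

*Polynomial layers.* It suffices to treat a product $\varphi\psi$ of earlier functionals. Its component at $S$ is a sum of terms $\varphi_{S_1}\psi_{S_2}$ with $S_1\triangle S_2=S$ and $|S_1|,|S_2|\le k$. Each term agrees on $U_0$ and $U_u$ for
$$u\in\Gamma_{S_1\cup S_2}\subseteq\Gamma_{S_1}\cap\Gamma_{S_2}\cap\Gamma_S.$$
So each term is blind.

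*Pointwise and pooling layers.* An earlier coordinate $\psi^j_x$ has only components with $S\subseteq E_x$. It therefore agrees on $U_0$ and $U_u$ for $u\in\Gamma_{E_x}$.

Fix $y\in Y$ and $v\in\Gamma_{E_y}$. The group $T'=\langle\tau_e:e\notin E_y\rangle$ preserves $\mathcal N(y)$. On each of its orbits in $\mathcal N(y)$ the set $E_x$ is constant, because $T$ is abelian. For such an orbit, choose $u\in\Gamma_{E_x}\cap\Gamma_{E_y}$. This is possible because both components contain more than half of the vertices.

The multiset of tuples $(\psi^1_x,\dots,\psi^r_x)$ over this orbit is the same at $U_0$ and $U_u$. By (3), $U_v\in T'U_u$, so it is also the same at $U_v$. Taking the union over the orbits gives $\varphi_y(U_0)=\varphi_y(U_v)$.

The same equality holds for all $T$-translates of $y$, and hence for every component $(\varphi_y)_S$. A nonzero component has $S\subseteq E_y$, so $v\in\Gamma_S$. Thus $\varphi_y$ is blind. ∎

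### C.3 Proofs of Theorems 6.1 and 6.2 and Corollary 6.3

An invariant output equals its component at $S=\varnothing$. By Lemma C.3, it agrees on $U_0$ and $U_v$ whenever the width is less than $\binom m{k_0}=2^{\Omega(n)}$. Together with Lemma C.1, this proves Theorem 6.1 and the second part of Theorem 6.2.

For the first part, consider the signed variant. Neuron $(v,a)$ has three nonzero incoming weights $(-1)^{a_e}n$ and bias $-2n$. Its outgoing weights are nonzero exactly when $\sum_ea_e=\beta_v+1$. For each of these four neurons, the number of negative entries among its incoming weights and bias is congruent to $\beta_v$ modulo two.

Let $\nu(U)$ count the third-layer neurons that have a nonzero outgoing weight and an odd number of such negative entries. Then $\nu(U_\beta)=4\,\#\{v:\beta_v=1\}$.

Flipping a third-layer neuron changes four signs and preserves its parity. Flipping $u_e$ reverses the parity of all neurons at both ends of $e$. Other sign flips and all permutations leave $\nu$ unchanged. Hence
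$$\nu(gU_\beta)/4\equiv\sum_v\beta_v\pmod2\qquad\text{for all }g\in G_{\rm sign}.$$

The nonzero entries involved have absolute value at least one. The indicators "negative" and "nonzero" are therefore piecewise linear functions of an entry. Pointwise ReLU maps, row sums, column sums and a global sum compute $\nu$ with $O(1)$ layers and channels. All of these operations are available in [23]. A ReLU head with $O(n)$ units returns $\nu/4\bmod2$. This proves Theorem 6.2. ∎

The upper bounds in Corollary 6.3 are Theorem 5.2 and Corollary 5.3. For the lower bounds, give any additional inputs and outputs zero weights. If $L>5$, append a path of unit weights to the output of $U_\beta$. Lemma C.3 is unaffected.

For ReLU, take $\rho$ sufficiently small in terms of $n$ and $L$. Lemma C.1 then still holds, so sharpness is a continuous $G_{\rm ReLU}$-invariant function that separates the two networks. This covers $G_{\rm ReLU}$ and $G_{\rm perm}$.

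For $G_{\rm sign}$, use the $\tanh$ networks. A signed permutation relating the two extended networks would preserve the appended path. Since $\ell$ is even, the original five-layer networks would then have equal sharpness, contrary to (1). The two orbits are therefore distinct, and the distance to one of them is a continuous invariant function that separates them. ∎
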